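\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\omhat}{\widehat{\boldsymbol{\omega}}}
\newcommand{\Omhat}{\widehat{\mathbf{\Omega}}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\KM}{\mathbb{K}_{\mathbf{M}}}
\newcommand{\Kv}{\mathbb{K}_{\mathbf{v}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vect}[1]{\mathrm{vec}[#1]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\title{When Is Kronecker-Sum Graphical Modelling of Uncentered Data Unimodal?}
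\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-axis graphical models learn one network for each axis of a matrix or tensor. Andrew, Westhead, and Cutillo gave the Kronecker-sum model an additive mean. Their main theorem states that the resulting likelihood has a unique maximum, to which coordinate descent converges.

That theorem cannot be proved at full strength, because it is false. For every matrix dataset the likelihood is unbounded, with or without the graphical lasso penalty. When a convex penalty does force a maximum to exist, there can be several, and the algorithm can miss them all. We give a short proof of a corrected theorem, which covers matrix data with an orthogonally invariant penalty, and data with any number of axes when the precision factors have constant row sums. In both cases the optimal mean is the least-squares mean, and one iteration suffices.
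\end{abstract}

\section{Introduction}

In a cells-by-genes matrix, neither the rows nor the columns are independent, and we may want a graph for each. The Kronecker-sum model \citep{kalaitzis,greenewald} supplies both. It treats the whole dataset $\mathcal{D}$ as one Gaussian sample, whose precision matrix is built from one factor $\bPsi_\ell$ per axis. Real measurements are rarely centered, so \citet{source} added a mean $\bom$ built from one vector per axis:
\begin{align*}
\vect{\mathcal{D}} \sim \mathcal{N}\left(\bom, \bOm^{-1}\right), \qquad \bOm = \bigoplus_\ell \bPsi_\ell .
\end{align*}
They fit the model by alternating between $\bOm$ and $\bom$. Their Theorem 1 asserts that the likelihood has exactly one local maximum, that it is global, and that their Algorithm 1 converges to it. The assertion is made for convex penalties on $\bOm$, with the off-diagonal lasso as the leading example, and also for a low-rank variant.\footnote{Our references are to the arXiv version. The abstract of the conference version \citep{aaai} also asserts unimodality.}

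Experience with other Gaussian models gives two reasons for caution. If the mean can fit some observations exactly while their variance shrinks, the likelihood is unbounded; this is familiar from normal mixtures \citep{kiefer}. Also, a linear restriction on the mean can create several modes, as in seemingly unrelated regressions \citep{sur} and the Behrens--Fisher problem \citep{drton}. Both effects occur here.

There is also a classical remedy. When the covariance preserves the space of means, ordinary and generalized least squares agree \citep{kruskal}, and the mean can be estimated first; see \citet{szatrowski} and, for graphical models, \citet{gehrmann}. One half of our corrected theorem is a direct application of this. The other half rotates the precision factors along with the singular vectors of the residual. The closest precedent for that is GmGM \citep{gmgm}, where, for a known mean, the estimated factors share their eigenvectors with the Gram matrices of the data. Double centering, which turns out to be optimal, is used for Kronecker product models by \citet{allen}. Its optimality under unitarily invariant norms is studied by \citet{heras}.

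\subsection{Our Contributions}

Before looking for a simpler proof, we must settle the following.

\begin{problem}
Does the noncentral Kronecker-sum likelihood, with a convex penalty, always have a unique maximum that coordinate descent finds?
\end{problem}

It does not. Existence fails for every matrix dataset, by a three-line argument (Theorem \ref{thm:unbounded}). If we strengthen the penalty to restore existence, then uniqueness, unimodality, and convergence to the optimum all fail on one $6\times4$ dataset (Theorem \ref{thm:lasso}). We know of no earlier correction.

\begin{problem}
Which extra hypotheses make the conclusion true, and how simply can it then be proved?
\end{problem}

Theorem \ref{thm:main} gives two such hypotheses. It is necessarily narrower than the original claim. Its proof compares points of the original problem directly, and needs neither an auxiliary conic program nor a convergence theorem for coordinate descent.

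\subsection{Notation}

We mostly keep the notation of \citet{source}. The dataset has $K\ge2$ axes, of lengths $d_\ell\ge2$, and $\mb{x}=\vect{\mathcal{D}}$. Vectorization is rows-first, so $(\mb{U}\otimes\mb{W})\vect{\mb{R}}=\vect{\mb{U}\mb{R}\mb{W}^T}$. The linear spaces $\KM$ and $\Kv$ consist, respectively, of all
\begin{align*}
\bOm=\bigoplus_\ell\bPsi_\ell=\sum_\ell \mb{I}_{d_{<\ell}}\otimes\bPsi_\ell\otimes\mb{I}_{d_{>\ell}}
\qquad\text{and}\qquad
\bom=\sum_\ell \mb{1}_{d_{<\ell}}\otimes\bs{\mu}_\ell\otimes\mb{1}_{d_{>\ell}},
\end{align*}
where each $\bPsi_\ell$ is symmetric, and $d_{<\ell}$ and $d_{>\ell}$ are the products of the earlier and later lengths. The positive definite part of $\KM$ is $\KM^+$. Our parameters are $\bom$ and $\bOm$ themselves, so the non-identifiability of their decompositions plays no role.

The least-squares mean $\omhat$ is the orthogonal projection of $\mb{x}$ onto $\Kv$. We write $|\mb{M}|$ for the determinant, $\norm{\mb{M}}_{1,od}$ for the sum of the absolute values of the off-diagonal entries, and $\sigma_1(\mb{M})\ge\sigma_2(\mb{M})\ge\cdots$ for the singular values.

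\section{Estimation Method}

Let $\rho:\KM^+\to\mathbb{R}$ be a convex, and hence continuous, penalty. The problem called $\mathfrak{A}$ by \citet{source} is to minimize
\begin{align*}
F(\bom,\bOm)=-\log|\bOm|+(\mb{x}-\bom)^T\bOm(\mb{x}-\bom)+\rho(\bOm)
\qquad\text{over }\Kv\times\KM^+ .
\end{align*}
Their algorithm starts from the grand mean plus the centered axis means, which is $\omhat$. With its sub-problems solved exactly, it reads
\begin{align}
\bom^{(0)}=\omhat,\qquad
\bOm^{(n+1)}=\argmin_{\bOm}F(\bom^{(n)},\bOm),\qquad
\bom^{(n+1)}=\argmin_{\bom}F(\bom,\bOm^{(n+1)}). \label{eq:alg}
\end{align}
Both sub-problems are strictly convex, so each has at most one solution.

We will use two standard observations, both proved in the appendix. The first is Kruskal's criterion in our setting.

\begin{lemma}\label{lem:rows}
If every factor of $\bOm\in\KM^+$ has constant row sums, then for all $\bom\in\Kv$,
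\begin{align*}
F(\bom,\bOm)=F(\omhat,\bOm)+(\bom-\omhat)^T\bOm(\bom-\omhat).
\end{align*}
\end{lemma}

The second, in the spirit of \citet{oberhofer}, records what a sufficiently large penalty guarantees by itself.

\begin{lemma}\label{lem:exist}
Suppose $\rho(\bOm)\ge\epsilon\tr\bOm-C$ for constants $\epsilon>0$ and $C$. Then $F$ has a global minimum, and every step of \eqref{eq:alg} has a solution. The iterates have limit points, and each of these minimizes $F$ in either argument with the other held fixed.
\end{lemma}

\section{Global Optimality}

The usual lasso penalty does not satisfy the hypothesis of Lemma \ref{lem:exist}, since it leaves the diagonal free. This is already enough to refute the original theorem.

\begin{theorem}\label{thm:unbounded}
Let $K=2$ and $\rho(\bOm)=\sum_\ell\rho_\ell\norm{\bPsi_\ell}_{1,od}$, with any $\rho_1,\rho_2\ge0$. Then $\inf F=-\infty$ for every dataset.
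\end{theorem}
\begin{proof}
Let every row of the mean equal the first row of the data. Then $\bom\in\Kv$, and the residual vanishes on the first row. For $t\ge0$ the matrix $\bOm_t=(\frac12\mb{I}+t\mb{e}_1\mb{e}_1^T)\oplus\frac12\mb{I}$ has zero penalty, and
\[
F(\bom,\bOm_t)=\norm{\mb{x}-\bom}^2-d_2\log(1+t)\longrightarrow-\infty\qquad\text{as }t\to\infty. \qedhere
\]
\end{proof}

The appendix extends this to the low-rank variant.

Where does the original proof go wrong? Adapting a device of \citet{hosseini}, it encodes the parameters in
\begin{align*}
\mb{\Gamma}=\begin{bmatrix}\bOm&-\bOm\bom\\-\bom^T\bOm&\frac1s+\bom^T\bOm\bom\end{bmatrix},\qquad s>0 .
\end{align*}
It then passes to a problem $\mathfrak{B}$ in which the upper-left block lies in $\KM$, and the border is the product of \emph{some} matrix in $\KM$ with a vector in $\Kv$. This loses the requirement that the two matrices be the same. The encoding is one-to-one but not onto, so a local minimum of $\mathfrak{A}$ need not give one of $\mathfrak{B}$. For instance, with $2\times2$ data, take
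\begin{align*}
\bs{\eta}=\diag(2,2,1,1)\,(1,0,1,0)^T=(2,0,1,0)^T,\qquad
\mb{\Gamma}=\begin{bmatrix}\mb{I}&-\bs{\eta}\\-\bs{\eta}^T&6\end{bmatrix}\succ\mb{0}.
\end{align*}
This $\mb{\Gamma}$ is feasible for $\mathfrak{B}$, but the mean it encodes is $\bs{\eta}\notin\Kv$.

We now state the corrected theorem. For $K=2$, call $\rho$ \emph{orthogonally invariant} if $\rho(\mb{T}\bOm\mb{T}^T)=\rho(\bOm)$ whenever $\mb{T}=\mb{U}\otimes\mb{W}$ with $\mb{U}$ and $\mb{W}$ orthogonal, of sizes $d_1$ and $d_2$. The trace penalty $\epsilon\tr\bOm$ and the ridge penalty $\epsilon\norm{\bOm}_F^2$ are examples, and both satisfy the hypothesis of Lemma \ref{lem:exist}.

\begin{theorem}\label{thm:main}
Let $\rho$ be convex, and suppose that either
\begin{enumerate}
\item[(a)] $K=2$ and $\rho$ is orthogonally invariant; or
\item[(b)] $K$ is arbitrary and, in both the model and the algorithm, each $\bPsi_\ell$ is constrained to have constant row sums.
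\end{enumerate}
If the first precision step of \eqref{eq:alg} has a solution $\Omhat$, then $(\omhat,\Omhat)$ is the only local minimum of $F$, it is global, and the algorithm reaches it in one iteration and stays there. If that step has no solution, then $F$ has no local minimum.
\end{theorem}

The appendix contains the proof, whose idea is as follows. Case (b) comes straight from Lemma \ref{lem:rows}. In case (a), shrink the row and column means of the residual towards zero. This can only lower its singular values. Now rotate $\bOm$ so that it follows the singular vectors. The determinant and the penalty do not change, while the quadratic term is a fixed positive combination of the squared singular values, and so decreases. A small shrinkage rules out local minima with $\bom\ne\omhat$, and a complete shrinkage gives global optimality.

Case (b) allows the lasso. It also leaves the graphs unrestricted, since any off-diagonal entries can be completed to a positive definite matrix with constant row sums. The price is that the diagonal entries are no longer free.

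\section{Results}

One might hope that existence was the only missing hypothesis in the original theorem. Two small datasets show otherwise. Both can be checked by hand, and we do so in the appendix.

The first shows that orthogonal invariance cannot be dropped from Theorem \ref{thm:main}(a). With $\epsilon=0$, its penalty is exactly the usual lasso, because $\norm{\bOm}_{1,od}=d_2\norm{\bPsi_1}_{1,od}+d_1\norm{\bPsi_2}_{1,od}$.

\begin{theorem}\label{thm:lasso}
Let the dataset be the $6\times4$ matrix whose rows are the six arrangements of $(1,1,-1,-1)$. Let $\rho(\bOm)=\lambda\norm{\bOm}_{1,od}+\epsilon\tr\bOm$ with $\lambda>1$. For all sufficiently small $\epsilon\ge0$, the algorithm \eqref{eq:alg} stops at a strict local minimum that is not global. If moreover $\epsilon>0$, then $F$ has at least two global minima.
\end{theorem}

Here the algorithm treats the six rows alike, although it is better to fit one of them almost exactly. The second dataset shows that the restriction to two axes cannot be dropped either.

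\begin{theorem}\label{thm:tensor}
Let the dataset be the $2\times2\times2$ tensor $\mathcal{D}_{ijk}=ij+jk+ki$, indexed by $i,j,k\in\{\pm1\}$, and let $\rho(\bOm)=\epsilon\tr\bOm$. For all sufficiently small $\epsilon>0$, $F$ has at least two global minima, and the algorithm \eqref{eq:alg} stops at a point that is not one of them.
\end{theorem}

In this case a very large additive mean brings the residual close to a rank-one tensor, which the precision matrix can then exploit.

\section{Conclusion}

The noncentral Kronecker-sum likelihood is not unimodal in general, and for matrix data with the usual lasso it has no maximum. The claimed conclusion does hold in the two settings of Theorem \ref{thm:main}, whenever the algorithm can take its first step. There, it is optimal to subtract the least-squares mean and estimate the precision matrix once.

None of this disputes the experimental finding of \citet{source} that modelling the mean improves graph recovery. It would be useful to know when the point found with the lasso is a good statistical estimator, even though it need not be a global optimum.

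\appendix

\section{Deferred Proofs}

We use two textbook inequalities. If $\mb{A}$ and $\mb{B}$ have operator norm at most $1$, then $\sigma_i(\mb{A}\mb{R}\mb{B})\le\sigma_i(\mb{R})$ for all $i$ \citep[Section 3.3]{horn}. The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality).

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
By hypothesis, $\mb{1}$ is an eigenvector of every factor. So each summand of $\bOm$ sends $\mb{1}\otimes\bs{\mu}_\ell\otimes\mb{1}$ either to $\mb{1}\otimes\bPsi_\ell\bs{\mu}_\ell\otimes\mb{1}$ or to a multiple of itself. Hence $\bOm\Kv\subseteq\Kv$. Since $\mb{x}-\omhat\perp\Kv$, the cross term $(\mb{x}-\omhat)^T\bOm(\omhat-\bom)$ vanishes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
If $\bOm$ has eigenvalues $\gamma_p$, then
\begin{align*}
F(\bom,\bOm)\ge\sum_p(\epsilon\gamma_p-\log\gamma_p)+\Big(\min_p\gamma_p\Big)\norm{\mb{x}-\bom}^2-C .
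\end{align*}
On a sublevel set of $F$, the eigenvalues are therefore bounded away from $0$ and $\infty$, and then $\bom$ is bounded. So sublevel sets are compact. This gives the minima and, as no step increases $F$, the limit points. Let $F_\infty$ be the limit of the values along the iteration. Every limit point has value $F_\infty$. For all feasible $\bom,\bOm$ and all $n\ge1$ we have $F(\bom,\bOm^{(n)})\ge F_\infty$ and $F(\bom^{(n)},\bOm)\ge F_\infty$. Passing to the limit proves the last claim.
\end{proof}

\subsection{Proof of Global Optimality}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to show that every feasible $(\bom,\bOm)$ with $\bom\ne\omhat$ is strictly improved on by
\begin{enumerate}
\item[(i)] a feasible point with mean $\omhat$, and
\item[(ii)] feasible points arbitrarily close to $(\bom,\bOm)$.
\end{enumerate}
Indeed, by (ii) any local minimum has mean $\omhat$. Its precision matrix then minimizes the strictly convex function $F(\omhat,\cdot)$, so it is $\Omhat$. Conversely, if $\Omhat$ exists, then (i) makes $(\omhat,\Omhat)$ the unique global minimum. The algorithm starts at $\omhat$, so it arrives at this point in its first step, and no later step can move it.

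In case (b), (i) and (ii) follow from Lemma \ref{lem:rows} by moving $\bom$ along the segment to $\omhat$.

In case (a), write $\mb{x}-\bom=\vect{\mb{R}}$. Let $\mb{J}_\ell=\mb{1}\mb{1}^T/d_\ell$ and $\mb{C}_\ell=\mb{I}-\mb{J}_\ell$. For $0\le t\le1$, put
\begin{align*}
\mb{R}_t=(\mb{C}_1+t\mb{J}_1)\,\mb{R}\,(\mb{C}_2+t\mb{J}_2)
=\mb{C}_1\mb{R}\mb{C}_2+t\,(\mb{J}_1\mb{R}\mb{C}_2+\mb{C}_1\mb{R}\mb{J}_2)+t^2\,\mb{J}_1\mb{R}\mb{J}_2 .
\end{align*}
After vectorization, the three terms are mutually orthogonal, the first is orthogonal to $\Kv$, and the other two lie in $\Kv$. So $\bom_t=\mb{x}-\vect{\mb{R}_t}$ is a path in $\Kv$ from $\bom_0=\omhat$ to $\bom_1=\bom$. As $\bom\ne\omhat$, we have $\norm{\mb{R}_t}_F<\norm{\mb{R}}_F$ for $t<1$. Each $\mb{C}_\ell+t\mb{J}_\ell$ has operator norm $1$. Hence, for $t<1$, we have $\sigma_i(\mb{R}_t)\le\sigma_i(\mb{R})$ for every $i$, with strict inequality for some $i$.

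Take any full singular value decompositions $\mb{R}=\mb{U}\mb{\Sigma}\mb{W}^T$ and $\mb{R}_t=\mb{U}_t\mb{\Sigma}_t\mb{W}_t^T$, and set
\begin{align*}
\mb{T}_t=\mb{U}_t\mb{U}^T\otimes\mb{W}_t\mb{W}^T,\qquad \bOm_t=\mb{T}_t\bOm\mb{T}_t^T .
\end{align*}
Then $\bOm_t\in\KM^+$ has the same determinant and penalty as $\bOm$. Also $\mb{T}_t^T\vect{\mb{R}_t}=\sum_i\sigma_i(\mb{R}_t)\mb{z}_i$, where $\mb{z}_i=\mb{u}_i\otimes\mb{w}_i$ is formed from the $i$th columns of $\mb{U}$ and $\mb{W}$. For $i\ne j$, the Kronecker-sum structure gives
\begin{align*}
\mb{z}_i^T\bOm\mb{z}_j=(\mb{u}_i^T\bPsi_1\mb{u}_j)(\mb{w}_i^T\mb{w}_j)+(\mb{u}_i^T\mb{u}_j)(\mb{w}_i^T\bPsi_2\mb{w}_j)=0 .
\end{align*}
Therefore, for every $t<1$,
\begin{align*}
F(\bom,\bOm)-F(\bom_t,\bOm_t)=\sum_i\left(\sigma_i(\mb{R})^2-\sigma_i(\mb{R}_t)^2\right)\mb{z}_i^T\bOm\mb{z}_i>0 .
\end{align*}
Taking $t=0$ gives (i). For (ii), compactness of the orthogonal groups gives a sequence $t\uparrow1$ along which $(\mb{U}_t,\mb{W}_t)$ converges. The limit gives a singular value decomposition of $\mb{R}$, so we may choose it as $(\mb{U},\mb{W})$. Along this sequence $\mb{T}_t\to\mb{I}$, and so $(\bom_t,\bOm_t)\to(\bom,\bOm)$.
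\end{proof}

\subsection{Verification of the Matrix Example}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
The data matrix $\mb{X}$ has entries $\pm1$ and zero row and column sums, so $\omhat=\mb{0}$. Put $c=1/(1+\epsilon)$, so that $F(\mb{0},c\mb{I})=24+24\log(1+\epsilon)\ge24$. Write $\bOm=c(\mb{I}+\bDel)$ and $\mb{r}=\mb{x}-\bom$, and let $\bs{\delta}\in\Kv$ be the diagonal of $\bDel$. Expanding, with $x_p^2=1$ and $\mb{x}^T\bom=0$, gives
\begin{align}
F(\bom,\bOm)-F(\mb{0},c\mb{I})
={}&\big(\tr\bDel-\log|\mb{I}+\bDel|\big)
+c\sum_p\big((1+\delta_p)\omega_p^2-2\delta_px_p\omega_p\big)\notag\\
&+c\sum_{p\ne q}\big(\Delta_{pq}r_pr_q+\lambda|\Delta_{pq}|\big). \label{eq:expand}
\end{align}
The last term is at least $c(\lambda-\max_p r_p^2)\norm{\bDel}_{1,od}$, and this coefficient is positive for $\bom$ near $\mb{0}$.

\emph{The algorithm stops at $(\mb{0},c\mb{I})$.} At $\bom=\mb{0}$ all three terms of \eqref{eq:expand} are nonnegative, so $\bOm^{(1)}=c\mb{I}$. Lemma \ref{lem:rows} then gives $\bom^{(1)}=\mb{0}$.

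\emph{This is a strict local minimum.} Write $\delta_{ij}=a+\alpha_i+\beta_j$ and $\omega_{ij}=m+\mu_i+\nu_j$, where each of $\bs{\alpha},\bs{\beta},\bs{\mu},\bs{\nu}$ sums to zero. Then $\norm{\bs{\delta}}^2\ge4\norm{\bs{\alpha}}^2+6\norm{\bs{\beta}}^2$ and $\norm{\bom}^2\ge4\norm{\bs{\mu}}^2+6\norm{\bs{\nu}}^2$. Since $\mb{X}^T\mb{X}=8\mb{I}-2\cdot\mb{1}\mb{1}^T$, we have $\sigma_1(\mb{X})=\sqrt8$. The zero row and column sums and Cauchy--Schwarz give
\begin{align*}
\sum_p\delta_px_p\omega_p=\bs{\alpha}^T\mb{X}\bs{\nu}+\bs{\mu}^T\mb{X}\bs{\beta}
\le\sqrt8\,\big(\norm{\bs{\alpha}}\norm{\bs{\nu}}+\norm{\bs{\beta}}\norm{\bs{\mu}}\big)
\le\frac{\norm{\bs{\delta}}\norm{\bom}}{\sqrt3}.
\end{align*}
By Hadamard's inequality, the first term of \eqref{eq:expand} is at least $\sum_p(\delta_p-\log(1+\delta_p))$. So the first two terms together are at least
\begin{align*}
\tfrac12\norm{\bs{\delta}}^2-\tfrac{2c}{\sqrt3}\norm{\bs{\delta}}\norm{\bom}+c\norm{\bom}^2-O\big((\norm{\bs{\delta}}+\norm{\bom})^3\big).
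\end{align*}
The quadratic part is positive definite, because $c^2/3<c/2$. Together with the bound on the last term, this makes \eqref{eq:expand} positive for all small nonzero $(\bom,\bDel)$.

\emph{It is not global.} Theorem \ref{thm:unbounded} provides a point at which $F<24$ when $\epsilon=0$. The same point has $F<24$ for all sufficiently small $\epsilon$.

\emph{There are several global minima.} For such $\epsilon>0$, a global minimum exists by Lemma \ref{lem:exist}. Suppose it is unique, with mean $\bom$. Any permutation of the columns of $\mb{X}$ can be undone by a permutation of its rows, and so can the negation of $\mb{X}$. Each resulting map $\mb{T}=\pm\mb{P}_1\otimes\mb{P}_2$ fixes $\mb{x}$, so $F$ is invariant under $(\bom,\bOm)\mapsto(\mb{T}\bom,\mb{T}\bOm\mb{T}^T)$. Uniqueness forces $\mb{T}\bom=\bom$. The maps with a plus sign act transitively on the rows and on the columns, so the additive mean $\bom$ is constant. The negation then gives $\bom=\mb{0}$. But $F(\mb{0},\cdot)\ge24$, a contradiction.
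\end{proof}

\subsection{Verification of the Tensor Example}

\begin{proof}[Proof of Theorem \ref{thm:tensor}]
View vectors as functions of $(i,j,k)\in\{\pm1\}^3$. The eight monomials $1,i,\dots,ijk$ are orthogonal, with squared norm $8$, and $\Kv$ is spanned by $1,i,j,k$. So $\omhat=\mb{0}$. Let $\bPi_\ell$ negate the $\ell$th index, and let $\bPi=\bPi_1\bPi_2\bPi_3$. As $\bPi\mb{x}=\mb{x}$, the map $(\bom,\bOm)\mapsto(\bPi\bom,\bPi\bOm\bPi)$ preserves $F$.

\emph{Points fixed by this map have $F>0$.} Every $\bOm\in\KM$ has the form $c\mb{I}+\sum_\ell b_\ell\bPi_\ell+\diag(a_1i+a_2j+a_3k)$, and conjugation by $\bPi$ negates the $a_\ell$. At a fixed point they vanish, so the factors have constant row sums and the monomials are eigenvectors. Put $b=\sum_\ell b_\ell$. The eigenvalue of $ijk$ is $c-b>0$, so $\mb{x}^T\bOm\mb{x}=8(3c-b)>16c=2\tr\bOm$. By Lemma \ref{lem:rows},
\begin{align*}
F(\bom,\bOm)\ge F(\mb{0},\bOm)>2\tr\bOm-\log|\bOm|>0 .
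\end{align*}

\emph{The algorithm stops at such a point.} The matrix $\bOm^{(1)}$ exists by Lemma \ref{lem:exist} and is unique, so it equals $\bPi\bOm^{(1)}\bPi$. Lemma \ref{lem:rows} then gives $\bom^{(1)}=\mb{0}$.

\emph{Some point has $F<0$.} For $0<h\le1$, take $\bom=-h^{-2}-h^{-1}(i+j+k)$. The residual is
\begin{align*}
\mb{r}=h^{-2}(1+hi)(1+hj)(1+hk)-h\,ijk .
\end{align*}
Let $\mb{Q}$ be the orthogonal projection in $\mathbb{R}^2$ whose kernel is spanned by $(1+hi)_{i=\pm1}$, and let $\mb{N}=\mb{Q}\oplus\mb{Q}\oplus\mb{Q}$. Then $\mb{N}$ annihilates the first term of $\mb{r}$, and its other seven eigenvalues lie in $[1,3]$. For $\bOm=h^4\mb{I}+h^{-2}\mb{N}$, it follows that
\begin{align*}
|\bOm|\ge h^{-10},\qquad \mb{r}^T\bOm\mb{r}\le8(1+3h^2+3h^4)+24\le80 .
\end{align*}
With $h=e^{-9}$ we get $F\le-10+\epsilon\tr\bOm$, which is negative for small $\epsilon$.

A global minimum exists by Lemma \ref{lem:exist}. It has $F<0$, so it is not the output of the algorithm. Nor is it a fixed point of the map above, so its image is a second global minimum.
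\end{proof}

\subsection{Unboundedness under Low-Rank Restrictions}

In the low-rank variant of \citet{source}, $\bOm$ is positive semidefinite of restricted rank, the determinant becomes the pseudodeterminant, and $\bom$ must be orthogonal to the nullspace of $\bOm$. Keep the setting and the mean of Theorem \ref{thm:unbounded}. Let $\bPsi_1$ be the orthogonal projection onto any subspace containing $\mb{1}$ and $\mb{e}_1$, and let $\bPsi_2$ be the orthogonal projection onto any subspace containing $\mb{1}$. The nullspace of $\bPsi_1\oplus\bPsi_2$ is $\ker\bPsi_1\otimes\ker\bPsi_2$, which is orthogonal to all of $\Kv$.

Now add $t\mb{e}_1\mb{e}_1^T$ to $\bPsi_1$. The ranks, the nullspace, the penalty, and the quadratic term are unchanged, while $d_2$ of the nonzero eigenvalues of $\bOm$ grow by $t$. So the objective is unbounded below for any prescribed factor ranks with $\mathrm{rank}\,\bPsi_1\ge2$ and $\mathrm{rank}\,\bPsi_2\ge1$. This concerns the rank-restricted optimization problem. We make no claim about solvers that choose a new subspace from the residual at each step.

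\end{document}
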